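# Regret Lower Bounds for Policy Optimization in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Two policy optimization methods are known to have regret $\widetilde O(\sqrt{KAL})$ in stochastic contextual bandits with $K$ rounds, $A$ arms and a realizable class of log-cardinality $L$. One is `OPO-CMAB`, which uses a counterfactual bonus with a constant coefficient, and the other uses no bonus. We prove that no tuning gives either method regret $O(\sqrt{KAL})$, even with exact least squares. For `OPO-CMAB` with its prescribed parameters, the extra $\log K$ factor in the known analysis is attained when $A$ is a small power of $K$. Without a bonus, the best worst-case regret over all deterministic step-size schedules in $[0,1]$ is $\Theta(\sqrt{KAL\log A}\,(\log K)^{1/4})$. In contrast, a bonus coefficient that grows like $\sqrt k$ removes every extra logarithm, at all horizons simultaneously.

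## 1 Introduction

Policy optimization (PO) learns by repeatedly tilting a stochastic policy toward actions with low predicted loss. Levy and Mansour (2026) brought it to contextual multi-armed bandits (CMAB) with offline regression. Their algorithm, `OPO-CMAB`, runs exponential weights on least-squares predictions minus a bonus. The bonus of an arm is inversely proportional to the total probability that past policies would have given it at the current context. Attias et al. (2026) then showed that near-optimal regret is possible with no bonus at all.

Both guarantees exceed
$$R_0=\sqrt{KAL}$$
by logarithmic factors, whereas inverse gap weighting attains $O(R_0)$ once $L\ge\log K$ (Simchi-Levi and Xu, 2022). It is therefore unclear whether the factors belong to the algorithms or to their analyses, and whether the bonus improves the regret at all. We answer both questions.

**Summary of our main contributions.** Let $\rho=K/(AL)$. The table gives worst-case regret divided by $R_0$, up to universal constants, under the conditions of Section 3.

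| Variant | Lower bound | Upper bound |
|---|---|---|
| Constant coefficient, prescribed tuning | $\log\min\{\rho,A\}$ | $\log\rho$ |
| Constant coefficient, best tuning with step size at least $K^{-1/2}$ | $\sqrt{\log\min\{\rho,A\}}$ | $\sqrt{\log\rho}$ |
| Constant coefficient, best tuning | $\sqrt{\log\min\{\rho,\log A\}}$ | $\sqrt{\log\rho}$ |
| No bonus, best step sizes | $\sqrt{\log A}\,(\log K)^{1/4}$ | $\sqrt{\log A}\,(\log K)^{1/4}$ |
| Coefficient proportional to $\sqrt k$ | | $1$ |

The first three lower bounds come from an interaction between the bonus and the exponential update. *Briefly overrating the best arm makes the algorithm abandon it.* The overrated arm collects counterfactual mass, so its bonus falls below that of the other arms. Exponential weights sums this deficit over time, and keeps the arm suppressed long after the counts have evened out.

All the lower bounds hold for exact least squares over a finite realizable class, under every tie-breaking rule. The prediction errors arise from fitting noise, and no adversarial oracle is needed.

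### 1.1 Related Literature Review

**Contextual bandits with offline regression.** Agarwal et al. (2012) proved a lower bound of order $\sqrt{KAL/\log A}$ for all algorithms, so $R_0$ is the minimax rate for fixed $A$. `FALCON` (Simchi-Levi and Xu, 2022) has regret $O(\sqrt{KA\log(|\mathcal F|\log K/\delta)})$. Counterfactual bonuses, including the $\sqrt k$ coefficient, are due to Xu and Zeevi (2020), whose bound has an extra factor $\log(K/A)$.

**PO for contextual bandits.** The proof of Levy and Mansour gives $O(\sqrt{KA\log(|\mathcal F|K/\delta)}\log K)$. Their experiments use a $\sqrt k$ coefficient, which they remark can be analyzed along the lines of Xu and Zeevi. Our results separate the two coefficients. The bonus-free bound of Attias et al. has an extra factor $\log^{3/2}(AK)$, and our Lemma 4.2 refines their induction on early coverage. We know of no earlier lower bound that separates either method from $R_0$.

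**Related ideas.** The effect we exploit resembles integrator windup in control (Åström and Rundqwist, 1989). Cai et al. (2024) use the long memory of multiplicative weights to prove slow last-iterate convergence in games. Cesa-Bianchi et al. (2017) give lower bounds for Boltzmann exploration without contexts. Our Lemma A.2 uses an energy function of the kind used for accelerated mirror descent (Krichene et al., 2015).

## 2 Preliminaries and Notations

Contexts $c_1,c_2,\dots$ are drawn i.i.d. from a distribution on a finite set, and there are $A\ge2$ arms. In round $k$ the learner draws $a_k\sim\pi_k(c_k,\cdot)$ and observes a loss $\ell_k\in[0,1]$ with conditional mean $f_\star(c_k,a_k)$.

**Learning objective.** Let $\Delta(c,a)=f_\star(c,a)-\min_{a'}f_\star(c,a')$, and define
$$\mathcal R_K=\sum_{k\le K}\langle\pi_k(c_k,\cdot),\Delta(c_k,\cdot)\rangle,\qquad R_K(c)=\sum_{k\le K}\langle\pi_k(c,\cdot),\Delta(c,\cdot)\rangle .$$
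The first quantity is the regret. It has the same expectation as $\bar R_K=\mathbb E_cR_K(c)$, where $\mathbb E_c$ averages over a fresh context.

**Additional notations.** We write $z_+=\max\{z,0\}$ and $\operatorname{Log}z=\log(e+z)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ is a sufficiently large universal constant.

### 2.1 Offline Function Approximation

The learner has a finite class $\mathcal F$ of $[0,1]$-valued functions containing $f_\star$. The oracle returns
$$\hat f_k\in\arg\min_{f\in\mathcal F}\sum_{i<k}(f(c_i,a_i)-\ell_i)^2 .$$
The *gain* of $f$ in round $k$ is the empirical squared loss of $f_\star$ minus that of $f$. The oracle thus maximizes the gain.

## 3 Algorithm and Main Results

All variants start from the uniform policy $\pi_1$ and use
$$x_k(c,a)=1+\sum_{i<k}\pi_i(c,a),\qquad \hat\ell_k(c,a)=\Big(\hat f_k(c,a)-\frac{\beta_k}{x_k(c,a)}\Big)_+,$$
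$$\pi_{k+1}(c,a)\propto\pi_k(c,a)\,e^{-\eta\hat\ell_k(c,a)} .$$
`OPO-CMAB` is the case $\beta_k\equiv\beta$. Levy and Mansour write $\beta/2$ for our $\beta$ and cap the bonus at $1$, which does not change $\hat\ell_k$. The bonus-free method is the case $\beta_k\equiv0$.

For a given tuning, let $\mathsf W$ be the supremum of $\mathbb E\mathcal R_K$ over instances with $\log|\mathcal F|\le L$. The tuning may depend on $K,A,L$.

**Theorem 3.1 (Constant coefficient).** Suppose $L\ge C\log K$ and $K\ge CAL$.

1. For all $\eta>0$ and $\beta\ge0$, $\ \mathsf W\gtrsim R_0\sqrt{\operatorname{Log}\min\{\rho,\log A\}}$.
2. For all $\eta\ge K^{-1/2}$ and $\beta\ge0$, $\ \mathsf W\gtrsim R_0\sqrt{\operatorname{Log}\min\{\rho,A\}}$.
3. If $\eta\ge K^{-1/2}$ and $\beta\asymp\sqrt{KL/A}$, then $R_0\operatorname{Log}\min\{\rho,A\}\lesssim\mathsf W\lesssim R_0\operatorname{Log}\rho$.

Moreover, $\eta=1$ and a suitable $\beta$ give $\mathsf W\lesssim R_0\sqrt{\operatorname{Log}\rho}$.

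**Theorem 3.2 (No bonus).** Suppose $L\ge C\log K$ and $K\ge(AL)^5$. Let $\beta_k\equiv0$, and allow any deterministic step sizes $\eta_1,\dots,\eta_K\in[0,1]$. Then
$$\inf_{\eta_1,\dots,\eta_K}\mathsf W\ \asymp\ \sqrt{KAL\log A}\,(\log K)^{1/4},$$
and a constant step size attains this rate.

**Theorem 3.3 (Growing coefficient).** Let $\mathcal E=1+3\log(2|\mathcal F|/\delta)$ and $\beta_k=\sqrt{\mathcal Ek/A}$. For every $\eta>0$, with probability at least $1-\delta$, simultaneously for all $K$,
$$\mathcal R_K\le100\sqrt{KA\mathcal E}+\frac{5\log A}{\eta}.$$

**Discussion.** Part 3 of Theorem 3.1 covers the parameters of Levy and Mansour for $\delta\ge1/K$. Indeed, a hard class can be padded to $\log|\mathcal F|\asymp L$ with copies that differ only on a context of probability zero. When $A$ and $\rho$ are both at least a fixed power of $K$, their algorithm has regret $\Theta(R_0\log K)$, so their analysis cannot be improved. Part 2 is tight when $A\ge\rho^{\Omega(1)}$, and part 1 is tight when $\log A\ge\rho^{\Omega(1)}$. Theorems 3.2 and 3.3 show that a bonus improves the regret by an unbounded factor already with two arms.

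## 4 Regret Analysis

### 4.1 Upper bounds

Define $X_k(c)=\max_a x_k(c,a)(\hat f_k(c,a)-f_\star(c,a))^2$. By Lemma B.3, with probability at least $1-\delta/2$,
$$\mathbb E_cX_k(c)\le\mathcal E\quad\text{for all }k.\tag{1}$$
In the next two proofs we fix a context, omit it from the notation, and write $e_k=\hat f_k-f_\star$. We also put $R'=\sum_{k\le K}\langle\pi_{k+1},\Delta\rangle$, so that $R_K(c)\le1+R'$.

**Lemma 4.1 (With a bonus).** Assume (1). If $\beta_k\equiv\beta>0$ and $U=A\beta$, then
$$\bar R_K\le1+6U\log\Big(1+\frac K{2U}\Big)+\frac{KA\mathcal E}{U}+\frac{\log A}\eta .$$
If $\beta_k=\sqrt{\mathcal Ek/A}$, then $\bar R_K\le1+48\sqrt{KA\mathcal E}+\frac{5\log A}{2\eta}$.

*Proof.* Let $b_k(a)=\min\{f_\star(a),\beta_k/x_k(a)\}$. AM–GM gives $|e_k(a)|\le\frac{\beta_k}{2x_k(a)}+\frac{X_k}{2\beta_k}$, and hence
$$f_\star-\tfrac32b_k-\frac{X_k}{2\beta_k}\ \le\ \hat\ell_k\ \le\ f_\star-\tfrac12b_k+\frac{X_k}{2\beta_k}.$$
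With sums over $k\le K$, put
$$P=\sum_k\langle\pi_{k+1},b_k\rangle,\qquad G_a=\sum_kb_k(a),\qquad B=\sum_k\frac{X_k}{\beta_k}+\frac{\log A}\eta .$$
Lemma B.1 yields, for every arm $a$,
$$R'+\tfrac12G_a\le K\Delta(a)+\tfrac32P+B.\tag{2}$$
In particular $R'\le\frac32P+B$. Let $m_k(a)=\sum_{i\le k}\pi_{i+1}(a)$, and note that $m_k(a)\le2x_k(a)$ and $\sum_am_K(a)=K$.

For constant $\beta$ we have $b_k(a)\le4\beta/(2\beta+m_k(a))$. Comparison with an integral and Jensen's inequality give $P\le4U\log(1+K/(2U))$. Averaging over contexts proves the first claim.

For the growing coefficient, we use (2) for all arms at once. Averaging it with weights $m_K(a)/K$ cancels $R'$ and leaves
$$\sum_am_K(a)G_a\le K(3P+2B).$$
For $i\le k$ we have $b_i(a)\ge\sqrt{i/k}\,b_k(a)$, so $G_a\ge\frac23kb_k(a)$. Therefore
$$b_k(a)^3\le\frac{3G_a}{2k}\cdot\frac{\mathcal Ek}{Ax_k(a)^2}\le\frac{6\mathcal EG_a}{A\,m_k(a)^2}.$$
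Since $\sum_k\pi_{k+1}(a)m_k(a)^{-2/3}\le3m_K(a)^{1/3}$, Hölder's inequality gives
$$P^3\le162A\mathcal E\sum_am_K(a)G_a\le162KA\mathcal E\,(3P+2B).$$
Thus $P\le\max\{B,\sqrt{810KA\mathcal E}\}$, and $R'\le43\sqrt{KA\mathcal E}+\frac52B$. Finally, $\mathbb E_cB\le2\sqrt{KA\mathcal E}+\log A/\eta$. ∎

**Lemma 4.2 (Without a bonus).** Assume (1). If $\beta_k\equiv0$, then
$$\bar R_K\lesssim\sqrt{KA\mathcal E}+\frac{\log A}\eta+\eta KA\mathcal E\sqrt{1+\log K}.$$

*Proof.* With the convention $1/0=\infty$, put
$$Y=\sum_{k\le K}\frac{X_k}k,\qquad\tau=\frac1{200A\eta^2Y},\qquad\zeta_k=\sqrt{\frac{8AX_k}{\min\{k,\tau\}}}+4A\eta X_k .$$
We show by induction on $k\le K$ that, for all $a$,
$$x_k(a)\ge\frac1{8A}\min\Big\{k,\tau,\frac1{\eta\Delta(a)}\Big\},\qquad|e_k(a)|\le\frac{\Delta(a)}2+\zeta_k.\tag{3}$$
The second inequality follows from the first by the definition of $X_k$ and AM–GM.

Suppose (3) holds before round $k$, and let $i<k$ satisfy $i\le\min\{\tau,1/(\eta\Delta(a))\}$. By Cauchy–Schwarz,
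$$\eta\sum_{l<i}\zeta_l\le\eta\sqrt{8A\tau Y}+4A\eta^2\tau Y\le0.22 .$$
So the weight $\exp(-\eta\sum_{l<i}(\Delta(a')+e_l(a')))$ is at most $e^{0.22}$ for every arm $a'$, and at least $e^{-1.72}$ for $a'=a$. Hence $\pi_i(a)\ge1/(8A)$. Summing over these $i$ proves (3) in round $k$.

Lemma B.1 for an optimal arm now gives $R'\le4\sum_k\zeta_k+2\log A/\eta$. Also,
$$\zeta_k\le\sqrt{8AX_k/k}+40A\eta\sqrt{X_kY}+4A\eta X_k .$$
By (1) and Cauchy–Schwarz, $\mathbb E_c\sqrt{X_kY}\le\mathcal E\sqrt{1+\log K}$. Summing over $k$ completes the proof. ∎

### 4.2 Lower bounds

The next three lemmas are proved in Appendix A. Throughout, $U=A\beta$. The first lemma narrows down the tunings that could be competitive.

**Lemma 4.3 (Basic trade-off).** Under the assumptions of Theorem 3.1,
$$\mathsf W\gtrsim\min\Big\{K,\ U+\frac{\log A}\eta+\frac{R_0^2}{U+1/\eta}\Big\}.$$

The second lemma rules out the tunings that remain.

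**Lemma 4.4 (Windup).** There is a universal $M_0$ with the following property. If an integer $M\ge M_0$ satisfies
$$\min\{A,\eta U,\rho\}\ge M^{40},\qquad 1/M\le U^2/R_0^2\le M,\qquad L\ge250\log M,$$
then $\mathsf W\gtrsim U\log M$.

Here is the idea. Near a round $s$, the oracle briefly overrates the best arm, until its count is $M$ times that of the other arms. In later rounds $k\ll Ms$, the other bonuses exceed its bonus by about $U/k$. The deficit sums to $U\log M$, and the algorithm repays it in regret. The oracle cannot make such a large error at many contexts simultaneously, so we build a class in which contexts are overrated in turn.

**Lemma 4.5 (Errors at many scales).** Under the assumptions of Theorem 3.2, every schedule has $\mathsf W\gtrsim R_0\sqrt{\log A}\,(\log K)^{1/4}$.

This construction uses the fact that keeping an arm suppressed takes a smaller error than suppressing it. The oracle suppresses the best arm at $m\asymp\log K$ contexts, one per time scale, and keeps each suppressed with a $1/m$ share of its squared error. This multiplies the regret by $\sqrt m$. Balancing against $\log A/\eta$ produces the fourth root.

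### 4.3 Proofs of the theorems

*Proof of Theorem 3.1.* For the upper bounds, apply Lemma 4.1 with $\delta=1/K$, so that $\mathcal E\lesssim L$. Take $U\asymp R_0$ in part 3 and $U=R_0/\sqrt{\operatorname{Log}\rho}$ in the last claim.

For the lower bounds, take $M=\lfloor\min\{\rho,\log A\}^{1/41}\rfloor$ in part 1 and $M=\lfloor\min\{\rho,A\}^{1/82}\rfloor$ in parts 2 and 3. Lemma 4.3 always gives $\mathsf W\gtrsim R_0$, so we may assume that $M$ exceeds any given constant.

Put $\Lambda=\sqrt{\log M}$, and note that $R_0\Lambda\le K$. Lemma 4.3 gives $\mathsf W\gtrsim R_0\Lambda$ unless
$$U\le R_0\Lambda,\qquad\frac{\log A}\eta\le R_0\Lambda,\qquad U+\frac1\eta\ge\frac{R_0}\Lambda .$$
Assume these inequalities. Then $1/\eta\le R_0\Lambda/M^{41}$. In part 1 this follows from the middle inequality, and in part 2 from $1/\eta\le\sqrt K\le R_0/\sqrt A$. Hence $U\ge R_0/(2\Lambda)$ and $\eta U\ge M^{40}$. Lemma 4.4 applies and gives $\mathsf W\gtrsim U\Lambda^2\gtrsim R_0\Lambda$.

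In part 3, $U\asymp R_0$ and $\eta U\gtrsim M^{41}$, so Lemma 4.4 applies directly. ∎

*Proof of Theorem 3.2.* Combine Lemma 4.5 with Lemma 4.2, taking $\delta=1/K$ and $\eta=\sqrt{\log A}/(R_0(\log K)^{1/4})$. ∎

*Proof of Theorem 3.3.* By Lemma B.2, with probability at least $1-\delta/2$, we have $\mathcal R_K\le2\bar R_K+\log(2/\delta)$ for all $K$. Together with (1) and Lemma 4.1, this proves the claim for $K\ge\mathcal E$. For $K<\mathcal E$ it follows from $\mathcal R_K\le K$. ∎

## 5 Conclusions and Discussion

The logarithmic overhead of PO is real both with a constant bonus coefficient and with no bonus. It disappears when the coefficient grows like $\sqrt k$, and one may then simply take $\eta=1$.

Our bounds for the constant coefficient match only when there are many arms. We have not determined its best-tuned regret at very long horizons, where our lower bound is $R_0\sqrt{\log\log A}$. We also do not address the $\sqrt{\log A}$ gap between $R_0$ and the bound of Agarwal et al. The constructions have large constants, so they concern rates and make no prediction at practical problem sizes.

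## A Proofs: Lower Bounds

Our instances use two kinds of contexts. Any unused probability goes to a context where all losses and predictions are zero.

At a *coin context*, the loss is a fair bit whatever the arm, and we call the value $1$ a head. A function either predicts the true mean $1/2$ there or *bets* on the coin by predicting $1$. A bet gains $1/4$ for each head and loses $3/4$ for each tail.

At a *main context*, losses are deterministic, and functions differ from $f_\star$ only on arm 1. Arms $2,\dots,A$ have equal losses. For a fixed main context, write
$$p_k=\pi_k(1),\qquad n_k=\sum_{i<k}p_i,\qquad x_k=x_k(1),\qquad y_k=x_k(2),$$
$$v_k=\hat\ell_k(2)-\hat\ell_k(1),\qquad V_k=\sum_{i<k}v_i .$$
Then $x_k+(A-1)y_k=S_k:=A+k-1$. For a constant step size, let
$$\phi(V)=\frac1\eta\log\frac{e^{\eta V}+A-1}A .$$
This function is convex, $\phi(0)=0$, and $p_k=\phi'(V_k)$. Therefore
$$-\frac2{A\eta}\le\phi(V_t)\le\sum_{k<t}p_{k+1}v_k.\tag{4}$$

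### A.1 Steering least squares

Let $d=\lfloor L\rfloor$ and $t_j=4d\cdot2^j$, where $j\ge0$ ranges over the indices with $t_j<K$. Fix main contexts with masses $\mu(c)$ summing to at most $1/2$, and functions $g_j$ on them. Call a sequence of predictions on these contexts *admissible* if

- in each round $k\le t_0$ it equals $f_\star$ or some $g_j$, and
- in each round $k>t_0$ it equals some $g_j$ with $t_j\le1000k$.

**Lemma A.1.** Let $L\ge C\log K$ and $K>t_0$. Suppose that every admissible sequence satisfies
$$\sum_c\mu(c)\,n_k(c)\,(g_j(c,1)-f_\star(c,1))^2\le\frac d{2000}\tag{5}$$
for all $j$ and all $k\le\min\{2t_j,K\}$. Then there is an instance with these main contexts and $\log|\mathcal F|\le L$ in which the oracle's predictions are admissible with probability at least $1/2$.

*Proof.* For each $j$, add $d$ coins of *scale* $j$, each of mass $1/t_j$. Their total mass is at most $1/2$. The class consists of $f_\star$ and, for each $j$, the functions that equal $g_j$ on the main contexts and bet on a subset of the coins of scale $j$. Thus $|\mathcal F|\le1+K2^d\le e^L$.

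Consider an auxiliary run in which any inadmissible prediction is replaced by $g_0$. In this run (5) holds surely. It suffices to show that, with probability at least $1/2$, no replacement occurs. For each $j$, each of the following events fails with probability $O(1/d)$. (Extend the i.i.d. contexts and bits beyond round $K$ if needed.)

*(a) At least $d/64$ coins of scale $j$ appear exactly once in the first $2t_j$ rounds, with that appearance being a head in the first $t_j$ rounds.* Each coin does so with probability $\frac12(1-1/t_j)^{2t_j-1}\ge1/32$. Resampling one round changes the count by at most $2$, and changes it with probability at most $2d/t_j$. By the Efron–Stein inequality the variance is at most $8d$, so Chebyshev's inequality applies.

*(b) Coins of scales $j'\ge j+10$ appear at most $d/128$ times in the first $2t_j$ rounds.* This count is binomial with mean at most $d/256$.

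*(c) In round $\min\{2t_j,K\}$, the empirical squared loss of $g_j$ on the main contexts is at most $3d/2000$.* This follows from (5) and Lemma B.2.

Since $L\ge C\log K$, all these events hold together with probability at least $1/2$. Let $t_j<k\le2t_j$. By (a) and (c), some function of scale $j$ has gain at least $d/256-3d/2000>d/500$. By (b), every function of scale $j'$ with $t_{j'}>1000k$ has gain at most $d/512$. The gain of $f_\star$ is zero. Hence every maximizer is admissible. ∎

### A.2 Proof of Lemma 4.3

First take one context and $\mathcal F=\{f_\star\}$. If $f_\star=(0,1,\dots,1)$, then $v_k\le1$, so $p_k\le2/3$ while $\eta(k-1)\le\log A$. If $\beta>0$ and $f_\star=(0,\Delta,\dots,\Delta)$ with $\Delta=\min\{1,\beta/2\}$, all optimistic losses vanish while $S_k/A\le\max\{\beta,2\}$. The regret is then at least $\frac14\min\{K,U\}$. Together these give
$$\mathsf W\gtrsim\min\{K,\ U+\log A/\eta\}.\tag{6}$$
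We may therefore assume $U+\log A/\eta\le K$.

Put $\beta'=\beta+1/(A\eta)$ and $\Delta=\kappa\min\{1,d/\beta'\}$, where $\kappa$ is a small universal constant. Take one main context of mass $1/2$, with $f_\star=(0,\Delta,\dots,\Delta)$ and $g_j(1)=2\Delta$ for all $j$.

Along any admissible sequence, $v_k\le\Delta$. Moreover, $v_k\le-\Delta/2$ once $k>t_0$ and $x_k\ge2\beta/\Delta$. Let $\Sigma_1$ be the sum of $p_{k+1}$ over the rounds before both conditions hold, and $\Sigma_2$ the sum over the remaining rounds. Then $\Sigma_1\le t_0+2\beta/\Delta+1$, and (4) gives $\Sigma_2\le2\Sigma_1+4/(A\eta\Delta)$. Hence
$$n_{K+1}\le16d+6\beta'/\Delta .$$
The left side of (5) is at most $32d\Delta^2+12\beta'\Delta$, which is at most $d/2000$ for small $\kappa$. Lemma A.1 gives
$$\mathsf W\ge\tfrac14\Delta\,(K-16d-6\beta'/\Delta)\ge\tfrac18K\Delta-\tfrac32\beta' .$$
By (6), $\beta'\lesssim\mathsf W$. So $\mathsf W\gtrsim K\Delta\asymp\min\{K,R_0^2/(U+1/\eta)\}$, which together with (6) proves the lemma. ∎

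### A.3 Proof of Lemma 4.4

Let $k_0$ be the first round with $S_k\ge U$. Before $k_0$, all optimistic losses vanish regardless of the predictions, so the policy is uniform. We first show that exact predictions keep $V_k$ small. A short error can then change the policy sharply.

**Lemma A.2 (Stability).** Let $A\ge4$, $\beta\ge1$ and $0<\Delta\le1/2$. Suppose that the prediction at a main context is $(1-\Delta,1,\dots,1)$ in all rounds $k_0\le k<T$, and that $\Delta S_{T+1}\le U/10$. If $D:=1/\eta+A+U\Delta$ is at most $U/8$, then
$$|V_T|\le8D,\qquad x_T\ge\frac T{16A}.$$

*Proof.* The case $T\le k_0$ is immediate, so let $T>k_0$.

*Clipping.* For $k_0\le k<T$ we have $x_k,y_k\ge\beta$, and therefore
$$v_k=\tilde v_k-\xi_k,\qquad\tilde v_k=\Delta+\frac\beta{x_k}-\frac\beta{y_k},\qquad\xi_k=\Big(\Delta+\frac\beta{x_k}-1\Big)_+\le\Delta .$$
The rounds with $\xi_k>0$ form an initial segment. On it $v_k\ge0$, so $p_k\ge1/A$, while $x_k<2\beta$. The segment thus has at most $2U$ rounds, and $\sum_k\xi_k\le2U\Delta$.

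*Equilibrium counts.* Let $H(x,y)=\Delta x+\beta\log x+(A-1)\beta\log y$ and $H_k=H(x_k,y_k)$. Let $(x_k^\circ,y_k^\circ)$ maximize $H$ subject to $x+(A-1)y=S_k$, with value $H_k^\circ$ and multiplier
$$\lambda_k=\Delta+\beta/x_k^\circ=\beta/y_k^\circ .$$
The optimal value is concave in $S_k$ with derivative $\lambda_k$. So $\lambda_k$ decreases and $H^\circ_{k+2}-H^\circ_{k+1}\le\lambda_k$.

Since $y^\circ_k\le S_k/A\le x_k^\circ$, we have $\lambda_k\ge10\Delta$ for $k\le T+1$. Thus $x_k^\circ/y_k^\circ=\lambda_k/(\lambda_k-\Delta)$ increases within $[1,10/9]$, and
$$u_k=\frac{(x_k^\circ)^2}{(x_k^\circ)^2+(A-1)(y_k^\circ)^2}$$
increases within $[1/A,5/(4A)]$.

With $\psi(r)=r-1-\log r\ge0$, direct substitution gives
$$\Gamma_k:=H_k^\circ-H_k=\beta\psi(x_k/x_k^\circ)+(A-1)\beta\psi(y_k/y_k^\circ).$$
In round $k_0+1$ the counts are still equal, and equal counts maximize the logarithmic part of $H$. Hence $\Gamma_{k_0+1}\le\Delta x^\circ_{k_0+1}\le2\beta\Delta$.

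*Energy inequality.* Bound $1/x_k$ and $1/y_k$ below by their tangents at $x_k^\circ$ and $y_k^\circ$. The choice of $u_k$ makes the linear terms cancel, so
$$u_k\Big(\Delta+\frac\beta{x_k}\Big)+(1-u_k)\frac\beta{y_k}\ge\lambda_k .$$
By concavity of the logarithm,
$$p_{k+1}\Big(\Delta+\frac\beta{x_k}\Big)+(1-p_{k+1})\frac\beta{y_k}\le H_{k+2}-H_{k+1}+\Big(\frac\beta{x_k}-\frac\beta{x_{k+2}}\Big)+\Big(\frac\beta{y_k}-\frac\beta{y_{k+2}}\Big).$$
The second left side minus the first is $(p_{k+1}-u_k)\tilde v_k$. Sum over $k_0\le k<t$, where $k_0\le t\le T$. The last two brackets telescope to at most $4$ in total, and $\sum_ku_k\xi_k\le4\beta\Delta$. Using (4),
$$\phi(V_t)-\sum_{k=k_0}^{t-1}u_kv_k+\Gamma_{t+1}\le4+6\beta\Delta.\tag{7}$$

Let $\bar V=\max_{k\le T}|V_k|$. Summation by parts bounds the sum in (7) by $u_tV_t+\bar V/(4A)$. We also have
$$\phi(V)-u_tV\ge\frac{|V|}A-\frac4{A\eta}.$$
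For $V\le0$ this follows from $\phi\ge-2/(A\eta)$. For $V>0$ it follows from the variational inequality $\phi(V)\ge qV-\eta^{-1}\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(1/A))$ with $q=3/A$.

Substituting in (7) gives $|V_t|+A\Gamma_{t+1}\le\bar V/4+6D$. Hence $\bar V\le8D$ and $\psi(x_{T+1}/x^\circ_{T+1})\le8D/U\le1$. The latter implies $x_{T+1}\ge e^{-2}x^\circ_{T+1}\ge T/(8A)$. Finally, $x_T\ge x_{T+1}/2$. ∎

We now prove Lemma 4.4. All estimates below hold once $M_0$ is large enough.

**Step 1: parameters.** Choose a real $s\in[K/(2M^2),K/M^2]$ and set
$$\epsilon=\frac{MU}s,\quad\Delta=\frac U{Ms},\quad z=\frac1{100\epsilon^2},\quad n_*=\frac\beta\Delta=\frac{Ms}A,\quad\mu=\frac z{n_*},\quad w=\Big\lceil\frac s{M^{15}}\Big\rceil .$$
We choose $s$ so that $25z$ is not an integer. Let $J=\lfloor L/(250\log M)\rfloor$ and $Q=\lfloor1/(2J\mu)\rfloor$.

With $\nu=U^2/R_0^2$, we have $U/K=\sqrt{\nu/\rho}$, $\beta=L\sqrt{\nu\rho}$ and $1/\mu=100M^3\nu KL/s$. The hypotheses then give
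$$\epsilon\le M^{-16},\quad\Delta\le M^{-18},\quad\beta\ge M^{19},\quad\mu\beta\ge M^{13},\quad 8D\le U/M^{17},$$
$$1\le Q\le M^7,\qquad\tfrac14\le JQ\mu\le\tfrac12 .$$

**Step 2: the instance.** There are $J$ disjoint groups of contexts. Each group contains:

- main contexts $c^1,\dots,c^Q$, each with mass $\mu$ and losses $(1-\Delta,1,\dots,1)$;
- pools $0,1,\dots,Q$, each consisting of $M^{30}$ equally likely coins. Pool $0$ has total mass $M^8/s$, and every other pool has total mass $1/s$.

The coins of all groups together have mass at most $4LM^{10}/K<1/2$.

Within a group, a function has a *type* $q\in\{0,\dots,Q\}$. A function of type $0$ bets on at most seven coins of pool $0$. A function of type $q\ge1$ bets on at most eight coins of pool $q$, and predicts $1-\Delta-\epsilon$ at $(c^q,1)$. All other predictions are exact.

This gives at most $(Q+1)(M^{30}+1)^8\le M^{250}$ choices per group. Let $\mathcal F$ be the product over groups. Then $f_\star\in\mathcal F$ and $\log|\mathcal F|\le L$. Least squares decomposes over groups, so we fix one group.

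**Step 3: a good event.** Extend the i.i.d. contexts and bits indefinitely. For $q\ge1$, let $\tau_q$ be the round following the eighth head in pool $q$. Let $N_k(q)$ be the number of actual plays of $(c^q,1)$ before round $k$. Consider these events:

1. No coin of the group appears twice in the first $K$ rounds.
2. Pool $0$ produces seven heads before any of pools $1,\dots,Q$ appears.
3. $N_{k_0}(q)\ge1$ for all $q\ge1$.
4. $\tau_q\ge4s/M$ for all $q\ge1$.
5. Among the first $2s$ rounds, any two with contexts in pools $1,\dots,Q$ are more than $2w$ apart.
6. For all $k$ and $q\ge1$, $\ N_k(q)\le2\mu n_k(c^q)+z$ and $\mu n_k(c^q)\le2N_k(q)+2z$.

Union bounds, with Lemma B.2 for the last event, bound the respective failure probabilities by
$$\frac8{M^3},\qquad\frac{14Q}{M^8},\qquad Qe^{-\mu\beta/2},\qquad Q\Big(\frac2M\Big)^8,\qquad\frac{4wQ^2}s,\qquad2Qe^{-z}.$$
So all six events hold with probability $1-O(1/M)$. Assume from now on that they do. Note that $4s/M=4U/\epsilon\ge\max\{k_0,A\}$.

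**Step 4: the oracle's choice.** Let $h_q$ be the number of heads in pool $q$ before a round $k\ge k_0$. By event 1, the best gain of type $0$ is $\frac14\min\{7,h_0\}$, and the best gain of type $q\ge1$ is
$$\tfrac14\min\{8,h_q\}-\epsilon^2N_k(q).$$
Call $q\ge1$ *active* in round $k$ if $k\ge\tau_q$ and $N_k(q)<25z=1/(4\epsilon^2)$. By events 2 and 3, an active type is strictly better than type $0$, and an inactive type is strictly worse.

Consequently, the prediction at $c^q$ is exact whenever $q$ is inactive. If $q$ is the only active type, the oracle selects it. Once $q$ is inactive in a round $k\ge\tau_q$, it stays inactive.

**Step 5: errors are brief.** We claim that every $q$ with $\tau_q\le s$ is inactive in round $\tau_q+2w$. We argue by induction in increasing order of $\tau_q$. Write $\tau=\tau_q$ and work at $c^q$. Since $\Delta S_{\tau+1}\le2U/M$, Lemma A.2 gives
$$|V_\tau|\le U/M^{17},\qquad\beta/x_\tau\le16U/\tau\le4\epsilon.\tag{8}$$

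Suppose $q$ is active throughout $[\tau,\tau+2w]$. By event 5 and the induction hypothesis, it is the only active type there, so it is selected. Event 6 gives $n_k\le52n_*\le k/2$ on this interval. Hence $y_k\ge k/(2A)$, so $\beta/y_k\le\epsilon/2$ and $v_k\ge\epsilon/2$.

Since $\epsilon w\ge U/M^{14}$, for $\tau+w\le k<\tau+2w$ we obtain
$$\eta V_k\ge\frac{\eta U}{4M^{14}}\ge M,\qquad p_k\ge\frac12\min\Big\{1,\frac{e^M}A\Big\}\ge\frac{M^{17}}A .$$
Then $n_{\tau+2w}\ge wM^{17}/A\ge Mn_*>52n_*$, a contradiction.

**Step 6: the best arm is abandoned.** Let $\tau=\tau_q\le s$, and let $t$ be the first round from $\tau$ on in which $q$ is inactive. By Step 5, $t\le\tau+2w\le2s$. By (8), $v_k\le\Delta+\epsilon+\beta/x_\tau\le6\epsilon$ for $\tau\le k<t$, so $V_t\le U$.

Since $N_t(q)>25z$, event 6 gives $n_t\ge n_*$. From round $t$ on, the predictions at $c^q$ are exact, $\beta/x_k\le\Delta$, and $\beta\le y_k\le3k/A$. Thus
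$$v_k\le2\Delta-\frac U{3k}\qquad(k\ge t).$$
For $Ms\le k\le\frac1{12}Ms\log M$, it follows that
$$V_k\le U+\frac U6\log M-\frac U3\log\frac M2\le0 .$$
All these rounds lie within the horizon, and $p_k\le1/A$ in each of them. Hence $R_K(c^q)\gtrsim\Delta Ms\log M=U\log M$.

Heads in pool $q$ occur with probability $1/(2s)$ per round, so $\Pr(\tau_q\le s)$ is at least a positive universal constant. For large $M$, the same is true of its intersection with the good event. Summing over all main contexts gives $\mathsf W\gtrsim JQ\mu\,U\log M\gtrsim U\log M$. ∎

### A.4 Proof of Lemma 4.5

Let $T=R_0\sqrt{\log A}(\log K)^{1/4}$ and $\bar\eta=(\log A)/T$. The assumptions give $T\le K$ and $\bar\eta\le K^{-1/2}$. At a main context, $p_k=e^{\theta_k}/(e^{\theta_k}+A-1)$, where $\theta_k=\sum_{l<k}\eta_lv_l$.

**Slow schedules.** Suppose $\sum_{l\le k}\eta_l<\bar\eta k$ for some integer $k\in[T,K]$. Take one context and $\mathcal F=\{(0,T/k,\dots,T/k)\}$. Then $\theta_l\le\log A$ for all $l\le k$, so the regret is at least $T/3$.

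**All other schedules.** Put $s_0=\lceil T+t_0/\bar\eta\rceil$. Since $\eta_l\le1$, we now have
$$\sum_{t_0<l\le k}\eta_l\ge\bar\eta\,(k-s_0)_+\quad\text{for all }k\le K.\tag{9}$$
Let $m=\lfloor\frac1{10}\log_2K\rfloor$, and let $\kappa$ be a small universal constant. For $i=1,\dots,m$, set
$$s_i=2^is_0,\qquad\mu_i=\kappa dA\bar\eta^2s_i,\qquad\Delta_i=\frac1{\bar\eta s_i\sqrt m}.$$
Create a main context $c^i$ of mass $\mu_i$, with
$$f_\star(c^i,\cdot)=(0,\Delta_i,\dots,\Delta_i),\qquad g_j(c^i,1)=\Delta_i+\frac{2000}{\bar\eta(s_i+t_j)} .$$
We have $4d\le\bar\eta s_0\le6L$. So all values lie in $[0,1]$, and $\sum_i\mu_i\le12\kappa AL^2K^{-2/5}\le1/2$.

Fix an admissible sequence and a context $c^i$. The first $t_0$ rounds contribute at most $t_0\Delta_i\le1$ to $\theta_k$. Afterwards $v_l\le-2/(\bar\eta(s_i+l))$. Since $1/(s_i+l)$ decreases in $l$, summation by parts with (9) gives
$$\theta_k\le1-2\sum_{s_0<l<k}\frac1{s_i+l}\le1-2\Big(\log\frac{s_i+k}{2s_i}\Big)_+ .$$
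It follows that
$$p_k\le\min\Big\{\frac34,\ \frac{22s_i^2}{A(s_i+k)^2}\Big\},\qquad n_k\le\frac{22}A\min\{s_i,k\}.$$
For $k\le2t_j$, the left side of (5) is therefore at most
$$88\kappa d\sum_{i=1}^m\Big(\frac1m+2000^2\frac{s_it_j}{(s_i+t_j)^2}\Big)\le88\kappa d\,(1+4\cdot2000^2),$$
because the $s_i$ double. For small $\kappa$, Lemma A.1 applies and yields
$$\mathsf W\ge\frac K8\sum_i\mu_i\Delta_i=\frac\kappa8KdA\bar\eta\sqrt m\asymp\frac{R_0^2\log A\,\sqrt{\log K}}T=T.\qquad∎$$

## B Auxiliary Lemmas

These facts are standard. We include their short proofs.

### B.1 Exponential Weights

**Lemma B.1 (Be-the-leader; cf. Kalai and Vempala, 2005).** At every context and for every arm $a$,
$$\sum_{k\le K}\langle\pi_{k+1},\hat\ell_k\rangle\le\sum_{k\le K}\hat\ell_k(a)+\frac{\log A}\eta .$$

*Proof.* Let $W_k=\sum_{a'}\exp(-\eta\sum_{i<k}\hat\ell_i(a'))$. Jensen's inequality gives
$$W_k/W_{k+1}=\langle\pi_{k+1},e^{\eta\hat\ell_k}\rangle\ge e^{\eta\langle\pi_{k+1},\hat\ell_k\rangle}.$$
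Multiply over $k$, use $W_1=A$, and keep only arm $a$ in $W_{K+1}$. ∎

### B.2 Concentration

**Lemma B.2.** Let $Z_i\in[0,1]$ be adapted, with conditional means $\bar Z_i$, and let $z>0$. Each of the following holds for all $k$ simultaneously with probability at least $1-e^{-z}$:
$$\sum_{i\le k}Z_i\le2\sum_{i\le k}\bar Z_i+z,\qquad\sum_{i\le k}\bar Z_i\le2\sum_{i\le k}Z_i+2z .$$

*Proof.* On $[0,1]$, $e^r\le1+2r$ and $e^{-r}\le1-r/2$. So $\exp\sum_{i\le k}(Z_i-2\bar Z_i)$ and $\exp\sum_{i\le k}(\bar Z_i/2-Z_i)$ are supermartingales. Apply Ville's inequality. ∎

### B.3 Oracle Convergence

**Lemma B.3 (cf. Xu and Zeevi, 2020; Attias et al., 2026).** With probability at least $1-\delta/2$, for all $k$,
$$\sum_{i<k}\mathbb E_c\sum_a\pi_i(c,a)(\hat f_k(c,a)-f_\star(c,a))^2\le3\log(2|\mathcal F|/\delta).$$

*Proof.* Fix $f\in\mathcal F$ and let $r_i=(f-f_\star)(c_i,a_i)$. Round $i$ contributes $\gamma_i=2r_i(\ell_i-f_\star(c_i,a_i))-r_i^2$ to the gain of $f$. Given the past and $(c_i,a_i)$, Hoeffding's lemma bounds the mean of $e^{\gamma_i}$ by $e^{-r_i^2/2}\le1-r_i^2/3$. Hence
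$$\exp\sum_{i<k}\Big(\gamma_i+\tfrac13\mathbb E[r_i^2\mid\text{past}]\Big)$$
is a supermartingale. Apply Ville's inequality and a union bound over $\mathcal F$, and use that the gain of $\hat f_k$ is nonnegative. ∎
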